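\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{enumerate}
\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{assump}{Assumption}

\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\XX}{\mathcal{X}_n}
\newcommand{\KK}{\mathcal{K}}

\begin{document}

\title[Posterior contraction for a diffusion coefficient]{A short proof of posterior contraction for a H\"older continuous diffusion coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary: 62G20, Secondary: 62M05}
\keywords{Chi-square distribution; Coupling; Diffusion coefficient; Histogram prior; Posterior contraction rate; Volatility}

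\begin{abstract}
Gugushvili, van der Meulen, Schauer and Spreij showed that an inverse gamma histogram prior, combined with a likelihood that ignores the drift, recovers a $\lambda$-H\"older diffusion coefficient at the $L_2$-rate $n^{-\lambda/(2\lambda+1)}$. We give a self-contained proof of about one page. Up to an error that is bounded path by path, a posterior draw equals the true coefficient times a ratio of two independent chi-square variables, and the theorem follows from two moments of this ratio. Neither Girsanov's theorem nor an analysis of the posterior mean and variance is needed. The same pathwise bound gives a short common proof of the other two contraction theorems of these authors, with faster rates.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem description}
Let $W$ be a Brownian motion and let $X$ solve the stochastic differential equation
\begin{equation}\label{sde}
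\dd X_t=b_0(t,X_t)\,\dd t+s_0(t)\,\dd W_t,\quad X_0=0,\quad t\in[0,1].
\end{equation}
The task is to recover the diffusion coefficient $s_0^2$ from the sample $\XX=\{X_{i/n}:0\le i\le n\}$ without knowing the drift $b_0$. \cite{gmss} do this by setting the drift to zero in the likelihood and modelling $s_0^2$ as a step function with independent inverse gamma heights. Their main result, Theorem~1 in their paper, states that the posterior contracts in $L_2$ at the rate $n^{-\lambda/(2\lambda+1)}$ when $s_0$ is H\"older continuous of order $\lambda\in(0,1]$. Our purpose is to prove this theorem, in full, by a simpler argument.

\subsection{Related literature}
The only proof known to us is the original one, which has two stages. The first reduces the problem to $b_0=0$. It uses Girsanov's theorem to show that the path laws with and without drift are equivalent, and transfers convergence in probability from one to the other. The second stage bounds the bias of the posterior mean, the variance of the posterior mean and the expected posterior variance. The survey by \cite{survey} presents the theorem with the same reduction, and \cite{gamma} use posterior bias and variance in a related model driven by a gamma process. Earlier, \cite{gs16} obtained a contraction rate for zero drift and other priors by empirical process methods.

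The two devices that we combine are not ours. Writing an inverse gamma draw as a constant divided by a chi-square variable is textbook material; see \cite{gelman}. Bounding the drift by localisation and treating it as a remainder is standard in high-frequency statistics; see \cite{jp}. In particular, \cite{bll} approximate a local sum of squared increments by the spot variance times a scaled chi-square variable, and \cite{jll} develop a related coupling for growing blocks. Proposition~\ref{prop} below is an elementary approximation of this kind. In a Bayesian setting, \cite{martin} deal directly with a constant drift and a constant volatility by means of a noncentral chi-square law.

\subsection{Approach and results}
We construct the data and a posterior draw $s$ on one probability space. On each bin the data supply a chi-square variable $H$, the posterior supplies an independent chi-square variable $G$, and
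\[
s^2(t)=s_0^2(t)\,\frac{H}{G}+\text{remainder}.
\]
One pathwise inequality controls the remainder, which contains both the drift and the variation of $s_0$ over the bin. The law of $H/G$ does not depend on $b_0$ or $s_0$, and its first two moments are close to one. This replaces the change of measure and all three estimates of the second stage. The only fact about stochastic integrals that we use is that Wiener integrals of deterministic functions over disjoint intervals are independent centred normal variables, with the usual variances.

\cite{gmss} also give a rate in the supremum norm and, through a long entropy argument, a rate for non-conjugate priors. We obtain both, in sharper form, from the same pathwise inequality.

\subsection{Organisation of this paper}
Section~\ref{sec:model} describes the model and the posterior. The main theorem is stated and discussed in Section~\ref{sec:asymp}. Its entire proof consists of Lemma~\ref{lem:post} and Section~\ref{sec:proofs}. Appendix~\ref{app}, on which nothing else depends, treats the supremum norm and general priors.

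\subsection{Frequently used notation}
The $L_2$-norm and the supremum norm on $[0,1]$ are $\|\cdot\|_2$ and $\|\cdot\|_\infty$. The symbols $\pp$ and $\ee$ always refer to the true pair $(b_0,s_0)$, and $\Pi_n(\,\cdot\mid\XX)$ is the posterior. We write $a\lesssim b$ if $a\le Cb$ for a non-random constant $C$ that does not depend on $n$, on the bin or on the time point. The relation $a\asymp b$ means $a\lesssim b\lesssim a$. For real $q>0$, the distribution $\chi^2(q)$ has density proportional to $x^{q/2-1}e^{-x/2}$ on $(0,\infty)$. Its moment of order $j>-q/2$ is $2^j\Gamma(q/2+j)/\Gamma(q/2)$.

\section{Assumptions and Bayesian setup}\label{sec:model}

The hypotheses, the prior and the likelihood are those of \cite{gmss}.

\begin{assump}\label{standing}
There are constants $K,L>0$, $0<\kappa<\KK$ and $\lambda\in(0,1]$ such that, for all $t,u\in[0,1]$ and $x,y\in\mathbb{R}$,
\begin{enumerate}[(a)]
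\item $|b_0(t,x)|^2\le K(1+x^2)$ and $|b_0(t,x)-b_0(t,y)|\le K|x-y|$;
\item $\kappa\le s_0(t)\le\KK$ and $|s_0(t)-s_0(u)|\le L|t-u|^\lambda$.
\end{enumerate}
\end{assump}

Choose a positive integer $m=m_n<n$ and put $N=N_n=\lfloor n/m\rfloor$. The bins are $B_k=[(k-1)m/n,km/n)$ for $k<N$, and $B_N=[(N-1)m/n,1]$. Write
\[
J_i=\Big[\frac{i-1}{n},\frac in\Big),\quad Y_i=X_{i/n}-X_{(i-1)/n},\quad I_k=\{i:J_i\subset B_k\},\quad Z_k=\sum_{i\in I_k}Y_i^2,
\]
and let $m_k$ be the number of elements of $I_k$. For every bin, including the last, $m\le m_k<2m$ and the length of $B_k$ is at most $2/N$.

Under the prior, $s^2=\sum_{k=1}^N\theta_k\ind_{B_k}$. The $\theta_k$ are independent with the $\mathrm{IG}(\alpha,\beta)$ density, which is proportional to $\theta^{-\alpha-1}e^{-\beta/\theta}$, for fixed $\alpha,\beta>0$. The posterior is defined by Bayes' formula with the likelihood of the driftless model,
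\begin{equation}\label{lik}
L_n(s)\propto\prod_{k=1}^N\theta_k^{-m_k/2}\exp\Big(-\frac{nZ_k}{2\theta_k}\Big).
\end{equation}

\begin{lemma}\label{lem:post}
Extend the probability space to carry variables $G_k\sim\chi^2(m_k+2\alpha)$, $k=1,\ldots,N$, independent of each other and of $(X,W)$. Then the conditional law of
\begin{equation}\label{draw}
s^2=\sum_{k=1}^N\frac{2\beta+nZ_k}{G_k}\,\ind_{B_k}
\end{equation}
given $\XX$ is the posterior.
\end{lemma}

\begin{proof}
The posterior density is proportional to
\[
\prod_{k=1}^N\theta_k^{-(m_k+2\alpha)/2-1}\exp\Big(-\frac{2\beta+nZ_k}{2\theta_k}\Big).
\]
The change of variables $x_k=(2\beta+nZ_k)/\theta_k$ turns it into the product of the $\chi^2(m_k+2\alpha)$ densities.
\end{proof}

\section{Asymptotic theory}\label{sec:asymp}

\subsection{Generalities}
The denominators in \eqref{draw} are chi-square variables. The next proposition shows that the numerators are close to multiples of chi-square variables. Define
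\[
\delta_n=N^{-\lambda}+m^{-1/2},\qquad A_n=\Big\{K\Big(1+\max_{t\in[0,1]}X_t^2\Big)\le N\Big\}.
\]
The paths of $X$ are continuous, hence bounded, so $\pp(A_n)\to1$ whenever $N\to\infty$.

\begin{prop}\label{prop}
Under Assumption~\ref{standing} there are variables $H_k\sim\chi^2(m_k)$, determined by $W$, such that on $A_n$
\[
|nZ_k-s_0^2(t)H_k|\lesssim\delta_n(m+H_k)\quad\text{for all $k$ and all $t\in B_k$.}
\]
\end{prop}

\subsection{Posterior contraction rate}
The following is Theorem~1 of \cite{gmss}.

\begin{thm}\label{thm:main}
Let Assumption~\ref{standing} hold. If $N_n\asymp n^{1/(2\lambda+1)}$, $\eps_n\asymp n^{-\lambda/(2\lambda+1)}$ and $h_n\to\infty$, then
\[
\ee\big[\Pi_n(\|s^2-s_0^2\|_2\ge h_n\eps_n\mid\XX)\big]\to0.
\]
\end{thm}

\subsection{Discussion}
The proof gives somewhat more than the theorem asserts.

\begin{rem}
The convergence is uniform over all pairs $(b_0,s_0)$ that satisfy Assumption~\ref{standing} with given constants. Indeed, the constant $C$ in the final bound \eqref{final} depends only on $L$, $\KK$, $\alpha$ and $\beta$. To bound $\pp(A_n^c)$, put $U=\max_{t\le 1}|\int_0^ts_0\,\dd W|$. Gronwall's lemma gives $1+\max_{t\le 1}|X_t|\le e^{\sqrt K}(1+U)$, and Doob's inequality gives $\ee U^2\le4\KK^2$. Hence $\pp(A_n^c)\le Ke^{2\sqrt K}(1+2\KK)^2/N$.
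\end{rem}

\begin{rem}
Positivity of $s_0$ is used only to divide by $\sigma_i$ in the proof of Proposition~\ref{prop}. If $\sigma_i=0$, one can take $g_i=\sqrt n(W_{i/n}-W_{(i-1)/n})$ there. So Theorem~\ref{thm:main} also holds with $\kappa=0$. In that case the path laws with and without drift can be mutually singular, for example when $b_0=1$ and $s_0$ vanishes on an interval.
\end{rem}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop}]
By \eqref{sde}, $\sqrt n\,Y_i=\sigma_ig_i+d_i$, where
\[
\sigma_i=\Big(n\int_{J_i}s_0^2(u)\,\dd u\Big)^{1/2},\quad
g_i=\frac{\sqrt n}{\sigma_i}\int_{J_i}s_0(u)\,\dd W_u,\quad
d_i=\sqrt n\int_{J_i}b_0(u,X_u)\,\dd u.
\]
The $g_i$ are independent standard normal variables, so $H_k=\sum_{i\in I_k}g_i^2$ has the $\chi^2(m_k)$ distribution.

Let $i\in I_k$ and $t\in B_k$. Assumption~\ref{standing}(b) gives $\sigma_i\le\KK$ and $|\sigma_i^2-s_0^2(t)|\le2\KK L(2/N)^\lambda$. On $A_n$, Assumption~\ref{standing}(a) gives $|d_i|\le\sqrt{N/n}\le m^{-1/2}\le1$. Therefore, on $A_n$,
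\[
|nY_i^2-s_0^2(t)g_i^2|\le|\sigma_i^2-s_0^2(t)|\,g_i^2+2\KK|g_i||d_i|+d_i^2\lesssim\delta_n(1+g_i^2).
\]
Sum over $i\in I_k$ and use $m_k<2m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $m\asymp n/N\asymp n^{2\lambda/(2\lambda+1)}$, we have $\delta_n\asymp\eps_n$ and may assume $m\ge5$. Let $s^2$ be the posterior draw \eqref{draw}. For $t\in B_k$,
\[
s^2(t)-s_0^2(t)=s_0^2(t)\Big(\frac{H_k}{G_k}-1\Big)+\frac{2\beta+nZ_k-s_0^2(t)H_k}{G_k}.
\]
By Proposition~\ref{prop} and because $\delta_nm\ge1$, on $A_n$ we have
\begin{equation}\label{key}
|s^2(t)-s_0^2(t)|\lesssim\Big|\frac{H_k}{G_k}-1\Big|+\delta_n\Big(\frac{m}{G_k}+\frac{H_k}{G_k}\Big).
\end{equation}
As $H_k$ and $G_k$ are independent,
\[
\ee\Big[\frac{H_k}{G_k}\Big]=\frac{m_k}{m_k+2\alpha-2},\qquad
\ee\Big[\frac{H_k^2}{G_k^2}\Big]=\frac{m_k(m_k+2)}{(m_k+2\alpha-2)(m_k+2\alpha-4)}.
\]
Both are $1+O(1/m)$, so $\ee[(H_k/G_k-1)^2]\lesssim1/m\le\delta_n^2$. Moreover, $m^2\le\ee[H_k^2]$ implies $\ee[m^2/G_k^2]\le\ee[H_k^2/G_k^2]\lesssim1$. The right-hand side of \eqref{key} thus has second moment $O(\delta_n^2)$, uniformly in $k$. Integrating over $t$ gives $\ee[\ind_{A_n}\|s^2-s_0^2\|_2^2]\le C\delta_n^2$. By Lemma~\ref{lem:post} and Markov's inequality,
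\begin{equation}\label{final}
\begin{split}
\ee\big[\Pi_n(\|s^2-s_0^2\|_2\ge h_n\eps_n\mid\XX)\big]
&=\pp(\|s^2-s_0^2\|_2\ge h_n\eps_n)\\
&\le\pp(A_n^c)+\frac{C\delta_n^2}{h_n^2\eps_n^2},
\end{split}
\end{equation}
and both terms tend to zero.
\end{proof}

\appendix
\section{}\label{app}

Proposition~\ref{prop} does not involve the prior, so it remains available without conjugacy. We keep the bins and the likelihood \eqref{lik}, and write $s=\sum_k\xi_k\ind_{B_k}$ with $\xi_k=\sqrt{\theta_k}$.

\subsection{General contraction rate}

\begin{thm}\label{thm:general}
Let Assumption~\ref{standing} hold. Let the $\xi_k$ be a priori independent with a common law $\pi$ on $(0,\infty)$, whose density is at least $c>0$ on $[\kappa,\KK]$. Suppose that
\[
\eta_n=N^{-\lambda}+\sqrt{\frac{\log n}{m}}\to0.
\]
Then there is a constant $M$ such that
\[
\ee\big[\Pi_n(\|s-s_0\|_\infty+\|s^2-s_0^2\|_\infty\ge M\eta_n\mid\XX)\big]\to0.
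\]
\end{thm}

\begin{rem}
The inverse gamma prior satisfies the hypothesis. For $N\asymp n^{1/(2\lambda+1)}$ we get
\[
\eta_n\asymp n^{-\lambda/(2\lambda+1)}\sqrt{\log n}=o(n^{-\lambda/(2\lambda+2)}).
\]
This implies Theorem~2 of \cite{gmss}, which asserts the rate $n^{-\lambda/(2\lambda+2)}$ in the supremum norm. For $N\asymp(n/\log n)^{1/(2\lambda+1)}$ we get $\eta_n\asymp(n/\log n)^{-\lambda/(2\lambda+1)}$, the rate suggested by the simulations in their Section~6.2.
\end{rem}

\begin{rem}
Theorem~3 of \cite{gmss} concerns laws $\pi$ as above that are supported on $[\kappa,\KK]$, and $N\asymp n^a$ with $1/2\le a\le1-\lambda/2$. It asserts the rate $n^{-\lambda/4}\log^\gamma n$ for $\|s-s_0\|_2$, for any $\gamma>1$. For these $N$ we have $\eta_n\lesssim n^{-\lambda/2}+n^{-\lambda/4}\sqrt{\log n}$, so that theorem follows as well.
\end{rem}

\subsection{Proof of Theorem~\ref{thm:general}}
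We bound the numerator and the denominator in Bayes' formula separately, as in \cite{ggv}, but do so for one bin at a time. For a coordinatewise treatment of product priors in the supremum norm, compare \cite{castillo}.

\begin{proof}
Write $\eta=\eta_n$ and let $n$ be large. Then $m_k\eta^2\ge\log n$ and $\eta\ge\delta_n\ge n^{-1/2}$. Also $N\to\infty$, because $\eta\to0$. The function $\psi(x)=(x^2-1)/2-\log x$ satisfies $\psi(1)=\psi'(1)=0$ and $\psi''(x)=1+x^{-2}$, so
\begin{equation}\label{psi}
\psi(x)\ge\tfrac12(x-1)^2\ \text{ for }x>0,\qquad
\psi(x)\le\tfrac52(x-1)^2\ \text{ for }x\ge\tfrac12.
\end{equation}

We first control the data. Put $\rho_k=\sqrt{H_k/m_k}$. For $\tau<1/2$ we have $\ee[e^{\tau H_k}]=(1-2\tau)^{-m_k/2}$. Markov's inequality with $\tau=(1-x^{-2})/2$ shows that $e^{-m_k\psi(x)}$ bounds $\pp(\rho_k\ge x)$ for $x>1$, and bounds $\pp(\rho_k\le x)$ for $0<x<1$. By \eqref{psi},
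\[
\pp(|\rho_k-1|\ge2\eta)\le2e^{-2m_k\eta^2}\le2n^{-2}.
\]
Hence the event $E_n=A_n\cap\{\max_k|\rho_k-1|<2\eta\}$ has probability tending to one. We work on $E_n$ from now on. Let $\hat\xi_k=\sqrt{nZ_k/m_k}$. Dividing the inequality of Proposition~\ref{prop} by $m_k$ gives $|\hat\xi_k^2-s_0^2(t)\rho_k^2|\lesssim\eta$ for $t\in B_k$. Thus, for a constant $C_1$,
\begin{equation}\label{mle}
|\hat\xi_k-s_0(t)|\le\kappa^{-1}|\hat\xi_k^2-s_0^2(t)|\le C_1\eta\quad\text{for all $k$ and all $t\in B_k$.}
\end{equation}
In particular, $0<\hat\xi_k\le2\KK$.

By \eqref{lik}, the posterior law of $\xi_k$ is proportional to
\[
\exp\big(-m_k\psi(\hat\xi_k/\xi)\big)\,\pi(\dd\xi).
\]
Pick $t\in B_k$ and a subinterval of $[\kappa,\KK]$ of length $\eta$ that contains $s_0(t)$. For $\xi$ in this subinterval, \eqref{mle} gives $|\hat\xi_k/\xi-1|\le(C_1+1)\eta/\kappa$, and then \eqref{psi} gives $\psi(\hat\xi_k/\xi)\le C_2\eta^2$ for a constant $C_2$. The normalising constant is therefore at least $c\eta\,e^{-C_2m_k\eta^2}$. Define $R>0$ by $R^2/2=C_2+2$. The lower bound in \eqref{psi} yields
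\[
\Pi_n\big(|\hat\xi_k/\xi_k-1|>R\eta\mid\XX\big)
\le\frac{e^{-R^2m_k\eta^2/2}}{c\eta\,e^{-C_2m_k\eta^2}}
=\frac{e^{-2m_k\eta^2}}{c\eta}\le\frac{n^{-3/2}}{c}.
\]
There are at most $n$ bins. So, with posterior probability at least $1-n^{-1/2}/c$, we have $|\hat\xi_k/\xi_k-1|\le R\eta\le1/2$ for every $k$. In that case $\xi_k\le2\hat\xi_k\le4\KK$ and $|\xi_k-\hat\xi_k|\le4\KK R\eta$. Together with \eqref{mle}, this gives
\[
\|s-s_0\|_\infty\le(4\KK R+C_1)\eta,\qquad\|s^2-s_0^2\|_\infty\le5\KK\|s-s_0\|_\infty.
\]
For $M>(1+5\KK)(4\KK R+C_1)$, the expectation in the theorem is therefore at most $\pp(E_n^c)+n^{-1/2}/c$, which tends to zero.
\end{proof}

\end{document}
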